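\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\xbar}[1]{\overline{X}_{#1}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Entropy of the weights and the direction of stochastic dominance between linear combinations of risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooling i.i.d.\ risks without a finite mean may produce a stochastically larger loss for some pool sizes and not for others. We ask whether the effect can also be reversed, and what decides its direction. For every distribution with finite moments of all orders below one, we prove that the area between two ordered convex combinations is a constant, possibly infinite, times the difference of the Shannon entropies of their weights. For heavier tails, a R\'enyi entropy gives the direction. Consequently, no distribution is strictly increased by one diversification and strictly decreased by another, and two opposite inequalities between sample means characterise the Cauchy law. To each nonnegative risk we attach a set of orders at which the R\'enyi entropies must be ordered for dominance to hold. Conversely, if this set does not contain 1, strict inequalities on it give dominance between all large Kronecker powers of the weights, without majorization. Finally, a pair of weight vectors is strictly ordered by some nonnegative risk if and only if the entropy inequality holds at two or more orders in $(0,1)$.
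\end{abstract}

\section{Introduction}

When independent and identically distributed (i.i.d.) risks have a finite mean, all their convex combinations share it. The choice of weights then affects dispersion, but it cannot make one combination strictly larger than another in the usual stochastic order.

Without a finite mean, this can happen. \citet{Ibragimov} observed it for positive stable laws, and \citet{CEW} proved that convex combinations of infinite-mean Pareto risks dominate a single risk. Larger families with this property were found by \citet{Muller} and \citet{Arab}, while \citet{Vincent} gave conditions adapted to a given weight vector. Two combinations whose weights are ordered by majorization were compared by \citet{CHWZ} for Pareto laws, and by \citet{CHSZ} for laws with a concave inverted distribution. Less is known about necessary conditions, beyond the absence of a finite mean. \citet{CHSZ} and \citet{LiuMao} obtain such conditions for compound Poisson and L\'evy processes, by requiring dominance at every time horizon.

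\citet{LO} consider the problem without distributional assumptions. They derive a network of relations between sample means from the closure of dominance under Kronecker products, and they construct tests for a given pair of weight vectors. In their insurance data, the dominance of the sample mean over a single claim appears and disappears as the pool grows. Moreover, for weights not ordered by majorization they test both directions, as the theory does not indicate one. These observations lead to the question studied here: \emph{what decides the direction of a dominance relation?} For instance, can a pool of two be stochastically larger than a single risk, while a pool of three is stochastically smaller?

We show that the direction is decided by entropies of the weights, and that such a reversal is impossible. The closest earlier result concerns a single distribution. For the St.\ Petersburg game, \citet{CS} proved that the area between the distribution functions of a convex combination and of one game, when it exists, is the binary Shannon entropy of the weights; \citet{Kevei} treated generalised St.\ Petersburg games. The same entropy appears in the classical shift formula for skewed 1-stable laws. We prove a formula of this kind for every distribution on the real line and for two arbitrary weight vectors. One cannot simply replace the mean by another monotone additive functional, since no nonzero one exists on the laws with a finite moment of order $p<1$ \citep{FMT}.

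Two other lines of work provide models for our results. \citet{RR} characterised the Cauchy law by equalities in distribution between sample means, and Linnik studied identically distributed linear forms through the zeros of a difference of power sums of the coefficients \citep[Chapter 2]{KLR}. We use the same function to treat inequalities. Also, R\'enyi entropies are known to govern majorization between Kronecker powers, or after multiplication by a common vector \citep{Klimesh,Turgut,AN,MPST}. We obtain a counterpart for stochastic dominance, in which the distribution of the risk selects the relevant orders.

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:direction} we state the area formula, and deduce the impossibility of reversals and a characterisation of the Cauchy law. Section~\ref{sec:kron} gives necessary conditions for nonnegative risks, with a converse for Kronecker powers. In Section~\ref{sec:weights} we determine the weights for which dominance is possible at all. Section~\ref{sec:examples} applies the results to the models simulated by \citet{LO}. The proofs are collected in the Appendix.

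\section{Notation and preliminaries}\label{sec:prelim}

Throughout, $X_1,X_2,\ldots$ are independent copies of a real random variable $X$, with cumulative distribution function (CDF) $F$, and $\Fbar=1-F$. A \emph{weight vector} has finitely many positive entries, summing to 1. Given $\theta=(\theta_1,\ldots,\theta_s)$, we write $X_\theta=\sum_i\theta_iX_i$ and denote its CDF by $F_\theta$. Equal weights give the sample mean $\xbar{s}$. Whenever $\theta$ is compared with $\eta=(\eta_1,\ldots,\eta_t)$, we assume that they are not permutations of each other. The Kronecker product $\theta\otimes\eta$ has entries $\theta_i\eta_j$, and $\theta^{\otimes n}$ is the $n$-th Kronecker power. We set $x_+=\max(x,0)$ and $x_-=(-x)_+$.

We write $U\geq_{st}V$ if $P(U\leq x)\leq P(V\leq x)$ for all $x$, and $U>_{st}V$ if, in addition, the two laws differ. The variables are \emph{comparable} if $U\geq_{st}V$ or $V\geq_{st}U$. The order is preserved by positive scaling and by adding an independent summand \citep[Theorem 1.A.3]{SS}. The majorization $\theta\prec\eta$ means that, after padding with zeros, the sum of the $k$ largest entries of $\theta$ is at most that of $\eta$, for every $k$. Thus $\theta$ is the more balanced vector. For comparison with our results, we recall the following sufficient condition.

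\begin{theorem}[\citealp{CHSZ}, Theorem 1]\label{thm:chen}
If $X$ has essential infimum 0, $\Fbar(1/x)$ is concave on $(0,\infty)$, and $\theta\prec\eta$, then $X_\theta\geq_{st}X_\eta$.
\end{theorem}

We shall measure the balance of a vector by its entropies.

\begin{definition}
The R\'enyi entropy of order $\beta\in[0,1)$ and the Shannon entropy of $\theta$ are, respectively,
$$
H_\beta(\theta)=\frac{1}{1-\beta}\log\sum_i\theta_i^\beta,
\qquad
H_1(\theta)=-\sum_i\theta_i\log\theta_i .
$$
\end{definition}

These quantities are continuous in $\beta\in[0,1]$ and additive under Kronecker products. For a pair $(\theta,\eta)$, let
$$
G(\beta)=\sum_i\theta_i^\beta-\sum_j\eta_j^\beta,
\qquad
D(\beta)=\frac{G(\beta)}{\beta(1-\beta)} .
$$
The function $G$ is entire and not identically zero. On $[0,1)$ it has the sign of $H_\beta(\theta)-H_\beta(\eta)$. We extend $D$ from $(0,1)$ to $[0,1]$ by taking limits, so that
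$$
D(1)=H_1(\theta)-H_1(\eta),\qquad
D(0)=\begin{cases}+\infty,& s>t,\\ \sum_i\log(\theta_i/\eta_i),& s=t,\\ -\infty,& s<t.\end{cases}
$$
If $\theta\prec\eta$, then $s\geq t$, and the strict concavity of $x^\beta$, $-x\log x$ and $\log x$ gives
\begin{equation}\label{eq:maj}
D(\beta)>0\quad\text{for all }\beta\in[0,1].
\end{equation}

\begin{remark}\label{rem:stable}
For $\beta\in(0,1)$, the positive $\beta$-stable law has Laplace transform $\exp(-\lambda^\beta)$. Under this law $X_\theta\stackrel{d}{=}(\sum_i\theta_i^\beta)^{1/\beta}X$. Hence $X_\theta\geq_{st}X_\eta$ if and only if $G(\beta)\geq0$, and the dominance is strict if and only if $G(\beta)>0$.
\end{remark}

\section{The direction of dominance for an arbitrary distribution}\label{sec:direction}

Consider the signed area
$$
A(\theta,\eta)=\int_\R\bigl(F_\eta(x)-F_\theta(x)\bigr)\,dx\in[-\infty,+\infty],
$$
which is defined when the positive or the negative part of the integrand is integrable. In particular, it is defined when $X_\theta$ and $X_\eta$ are comparable. In that case its sign gives the direction of the dominance, and it vanishes only if $F_\theta=F_\eta$. The area turns out to depend on $F$ only through two numbers.

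\begin{definition}
Let $\alpha_\pm=\sup\{p\in(0,1]:E(X_\pm)^p<\infty\}$, with $\sup\emptyset=0$, and $\alpha=\min(\alpha_+,\alpha_-)$. Set
$$
\kappa=\begin{cases}
\limsup_{p\uparrow1}\,(1-p)\,E\bigl[\operatorname{sgn}(X)|X|^p\bigr],&\text{if }\alpha=1,\\
+\infty,&\text{if }\alpha=\alpha_+<1,\\
-\infty,&\text{if }\alpha_-<\alpha_+ .
\end{cases}
$$
\end{definition}

\begin{theorem}\label{thm:area}
Let $X$ be any real random variable. For every pair of weight vectors such that $A(\theta,\eta)$ is defined,
$$
A(\theta,\eta)=\kappa\,D(\alpha),
$$
unless the product has the form $\pm\infty\cdot0$. In particular, if $\alpha=1$ and $\kappa$ is finite, all comparable pairs satisfy
$$
\int_\R\bigl(F_\eta(x)-F_\theta(x)\bigr)\,dx=\kappa\,\bigl(H_1(\theta)-H_1(\eta)\bigr).
$$
\end{theorem}

So, when $\kappa>0$, the relation $X_\theta\geq_{st}X_\eta$ forces $H_\alpha(\theta)\geq H_\alpha(\eta)$. When $\kappa<0$ it forces the opposite inequality, and when $\kappa=0$ no two convex combinations are strictly ordered. By \eqref{eq:maj}, the indeterminate product never occurs under majorization, and we obtain the following consequence.

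\begin{corollary}\label{cor:direction}
Let $X$ be any real random variable.
\begin{enumerate}
\item Suppose that $\theta\prec\eta$ and that $X_\theta$ and $X_\eta$ are comparable. Then $X_\theta>_{st}X_\eta$ if $\kappa>0$, $X_\theta\stackrel{d}{=}X_\eta$ if $\kappa=0$, and $X_\eta>_{st}X_\theta$ if $\kappa<0$.
\item If $\theta\prec\eta$, $\theta'\prec\eta'$, $X_\theta\geq_{st}X_\eta$ and $X_{\theta'}\leq_{st}X_{\eta'}$, then both relations are equalities in distribution.
\end{enumerate}
\end{corollary}

\begin{example}
Suppose that $xP(X>x)\to c_+$ and $xP(X<-x)\to c_-$ as $x\to\infty$, with finite limits. Since
$$
E\bigl[\operatorname{sgn}(X)|X|^p\bigr]=p\int_0^\infty x^{p-1}\bigl(P(X>x)-P(X<-x)\bigr)\,dx,
$$
we have $\alpha=1$ and $\kappa=c_+-c_-$. Thus strict dominance is impossible when $c_+=c_-$, whatever the rest of the distribution. This includes every infinite-mean law with $xP(|X|>x)\to0$. For the St.\ Petersburg law, $EX^p=\sum_{k\geq1}2^{-k(1-p)}$ gives $\kappa=1/\log2$, in agreement with \citet{CS}.
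\end{example}

\subsection{The case of sample means}

Sample means of different sizes always have weights ordered by majorization. Hence, in a dominance network such as that of \citet{LO}, either all the relations are equalities, or they are all strict and favour the larger pool, or they are all strict and favour the smaller pool.

\citet{RR} proved that a nondegenerate $X$ is Cauchy if $\xbar{s}\stackrel{d}{=}X\stackrel{d}{=}\xbar{s'}$ and $\log s/\log s'$ is irrational. Two opposite inequalities are enough.

\begin{corollary}\label{cor:cauchy}
Let $s>t$ and $s'>t'$ be positive integers such that $\log(s/t)/\log(s'/t')$ is irrational. A nondegenerate $X$ satisfies
$$
\xbar{s}\geq_{st}\xbar{t}\qquad\text{and}\qquad\xbar{s'}\leq_{st}\xbar{t'}
$$
if and only if it has a Cauchy distribution, with arbitrary location and scale. In particular, $\xbar{3}\leq_{st}X\leq_{st}\xbar{2}$ characterises the Cauchy family among nondegenerate laws.
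\end{corollary}

\section{Dominance between Kronecker powers}\label{sec:kron}

We now take $X$ nonnegative and nondegenerate. Translations do not affect comparisons between convex combinations, so we assume that its essential infimum is 0. The Laplace exponent $\psi(\lambda)=-\log Ee^{-\lambda X}$ is then positive, increasing and concave on $(0,\infty)$, and
\begin{equation}\label{eq:ends}
\lim_{\lambda\to0}\psi(\lambda)=0,\qquad\lim_{\lambda\to\infty}\psi(\lambda)/\lambda=0 .
\end{equation}
Since $\psi(\lambda)/\lambda$ decreases, the function $\ell(u)=\log\psi(e^u)$ is increasing and 1-Lipschitz.

\begin{definition}
Let
$$
a_0=\lim_{L\to\infty}\liminf_{u\to-\infty}\frac{\ell(u+L)-\ell(u)}{L},\qquad
b_0=\lim_{L\to\infty}\limsup_{u\to-\infty}\frac{\ell(u+L)-\ell(u)}{L},
$$
and define $a_\infty$ and $b_\infty$ in the same way, with $u\to+\infty$. Put $I_0=[a_0,b_0]$ and $I_\infty=[a_\infty,b_\infty]$. The spectrum of $X$ is
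$$
\Sigma=I_0\cup I_\infty\cup[a_\infty,b_0]\subseteq[0,1],
$$
where the last interval is empty if $a_\infty>b_0$.
\end{definition}

The limits in $L$ exist by superadditivity and subadditivity. They are the Matuszewska indices of $\psi$ at zero and at infinity \citep[Chapter 2]{BGT}. The interval $I_0$ describes the right tail of $X$, and $I_\infty$ its behaviour near the origin. The spectrum is an interval if $a_\infty\leq b_0$, and a union of two disjoint intervals otherwise.

\citet{LO} note that $X_\theta\geq_{st}X_\eta$ implies $X_{\theta\otimes\pi}\geq_{st}X_{\eta\otimes\pi}$ for every weight vector $\pi$. By transitivity, it also implies dominance between $\theta^{\otimes n}$ and $\eta^{\otimes n}$, which represent $n$ successive rounds of pooling. The next result shows that, up to boundary cases, these weaker relations are characterised by the entropies with orders in $\Sigma$.

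\begin{theorem}\label{thm:kron}
Let $X$ be nonnegative and nondegenerate, and consider the following statements.
\begin{enumerate}[(a)]
\item $H_\beta(\theta)>H_\beta(\eta)$ for every $\beta\in\Sigma$.
\item $X_{\theta^{\otimes n}}\geq_{st}X_{\eta^{\otimes n}}$ for all sufficiently large $n$.
\item $X_{\theta\otimes\pi}\geq_{st}X_{\eta\otimes\pi}$ for some weight vector $\pi$.
\item $H_\beta(\theta)\geq H_\beta(\eta)$ for every $\beta\in\Sigma$.
\end{enumerate}
Then (b) implies (c), and (c) implies (d). If $1\notin\Sigma$, then (a) implies (b).
\end{theorem}

Taking $\pi=(1)$ shows that (d) is necessary for $X_\theta\geq_{st}X_\eta$ itself. In contrast with Theorem~\ref{thm:chen}, the sufficient condition involves neither majorization nor a shape restriction, and $F$ may be discrete. The conclusion (b) is exact dominance, at every threshold.

\begin{remark}
The assumption $1\notin\Sigma$ cannot be dropped. If $X$ has a finite mean, then $1\in\Sigma$, and the pair $\theta=(\frac12,\frac12)$, $\eta=(1)$ satisfies (a) but not (b). The theorem does not decide (b) when (d) holds with equality at some point of $\Sigma$. In particular, if $0\in\Sigma$, condition (a) requires $s>t$.
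\end{remark}

\section{Weights for which dominance is possible}\label{sec:weights}

Before testing $\mathcal H_0:X_\theta\geq_{st}X_\eta$ on loss data, one may ask whether any nondegenerate nonnegative risk satisfies it. The answer depends only on the set
$$
B=\{\beta\in(0,1):H_\beta(\theta)\geq H_\beta(\eta)\},
$$
and here no boundary case is left open.

\begin{theorem}\label{thm:weights}\
\begin{enumerate}
\item Any finite family of relations $X_\theta\geq_{st}X_\eta$ satisfied by a nondegenerate nonnegative risk is also satisfied by a single positive stable law. In particular, $\mathcal H_0$ holds for some nondegenerate nonnegative risk if and only if $B\neq\emptyset$.
\item There is a nonnegative risk with $X_\theta>_{st}X_\eta$ if and only if $B$ has at least two elements.
\end{enumerate}
\end{theorem}

The set $B$ can be finite and nonempty, so the distinction between one and two elements matters.

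\begin{example}
Let $\theta$ have 4 entries equal to $\frac{8}{98}$ and 33 equal to $\frac{2}{98}$. Let $\eta$ have 20 entries equal to $\frac{4}{98}$ and 18 equal to $\frac1{98}$. With $y=2^\beta$,
$$
98^\beta G(\beta)=4y^3-20y^2+33y-18=(y-2)(2y-3)^2,
$$
so $B=\{\log_2\frac32\}$. There are nondegenerate nonnegative laws in $\mathcal H_0$, but all of them satisfy $F_\theta=F_\eta$. Building the weights in the same way from the coefficients of $(y-2)(2y-3)^2(3y-4)^2$ gives a set $B$ with two elements. Strict dominance is then possible, although no positive stable law achieves it.
\end{example}

\section{Examples}\label{sec:examples}

\citet{LO} simulate from the Pareto, loglogistic and Fr\'echet families. Take a shape parameter $\gamma<1$, so that $\Fbar(x)\sim x^{-\gamma}$ in all three cases. Karamata's theorem shows that $\psi(\lambda)\lambda^{-\gamma}$ has a positive finite limit at zero \citep[Corollary 8.1.7]{BGT}, hence $I_0=\{\gamma\}$. As $\lambda\to\infty$, $\psi(\lambda)$ is asymptotic to a multiple of $\log\lambda$ for the first two families, whose CDFs vanish like a power at the left endpoint. For the third it is asymptotic to a multiple of $\lambda^{\gamma/(1+\gamma)}$ \citep[Theorem 4.12.9]{BGT}. Therefore
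$$
\Sigma=[0,\gamma]\quad\text{(Pareto and loglogistic)},\qquad
\Sigma=\Bigl[\tfrac{\gamma}{1+\gamma},\gamma\Bigr]\quad\text{(Fr\'echet)}.
$$
To find the sign of $G$ we use Descartes' rule for exponential sums. The number of real zeros of $G$, with multiplicity, is at most the number of sign changes of its coefficients, listed by increasing weight.

\begin{example}
\citet{LO} test the following pairs in both directions:
$$
\theta=(0.15,\,0.25,\,0.6),\ \eta=(0.1,\,0.35,\,0.55);\qquad
\theta=(0.09,\,0.41,\,0.5),\ \eta=(0.1,\,0.1,\,0.8).
$$
In each case $G$ has at most three real zeros, two of which are 0 and 1. For the first pair, $H_1(\theta)\approx0.938$ and $H_1(\eta)\approx0.927$, so $G'(1)<0$. As $G>0$ near $+\infty$, the third zero exceeds 1. For the second pair, $G'(0)=\log(0.01845/0.008)>0$ and $G>0$ near $-\infty$, so the third zero is negative. Thus $G>0$ on $(0,1)$ in both cases.

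By Theorem~\ref{thm:weights}, the hypothesis $X_\eta\geq_{st}X_\theta$ is false for every nondegenerate nonnegative risk. By Theorem~\ref{thm:kron}, every Fr\'echet law with $\gamma<1$ satisfies $X_{\theta^{\otimes n}}\geq_{st}X_{\eta^{\otimes n}}$ for large $n$. These powers are never ordered by majorization, since one of them has both the larger minimum and the larger maximum.
\end{example}

\begin{example}
Let $\theta=(0.8,\,0.1,\,0.1)$ and $\eta=(0.5,\,0.5)$. Here $G$ has at most two real zeros, $G(0)=1$ and $H_1(\theta)<H_1(\eta)$. So $G$ changes sign once in $(0,1)$, at $\beta^*\approx0.85$. Consider a Pareto or loglogistic risk. If $\gamma<\beta^*$, then $X_{\theta^{\otimes n}}\geq_{st}X_{\eta^{\otimes n}}$ for all large $n$, even though $\theta$ has the smaller Shannon entropy. If $\beta^*<\gamma<1$, the two CDFs cross for every $n$.
\end{example}

\appendix
\section{Proofs}

We begin with the estimate needed for Theorem~\ref{thm:area} when $\alpha<1$.

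\begin{lemma}\label{lem:tail}
If $\alpha_+<1$ and $D(\alpha_+)>0$, then $\int_1^\infty(F_\eta-F_\theta)_+\,dx=\infty$.
\end{lemma}

\begin{proof}
Write $a=\alpha_+$, $x=e^u$, $T(u)=\Fbar(x)$ and $\Delta(u)=F_\eta(x)-F_\theta(x)$. For $0<\eps<1-a$ and $N\geq0$, let
$$
w_N(u)=\exp\bigl(au+\eps N-\eps|u-N|\bigr).
$$
Then $w_N(u)$ increases to $e^{(a+\eps)u}$ as $N\to\infty$, and
\begin{equation}\label{eq:shift}
e^{av-\eps|v|}\leq \frac{w_N(u+v)}{w_N(u)}\leq e^{av+\eps|v|}.
\end{equation}
As $w_N(u)\leq e^u$ for $u\geq0$, it suffices to find $\eps$ and $u_0\geq1$ such that $\sup_N\int_{u_0}^\infty w_N\Delta\,du=\infty$. Below, $O(1)$ denotes a term that is bounded in $N$ when $\eps$ and $u_0$ are fixed. The assumption $D(a)>0$ leaves two cases.

\emph{Case 1: $G(a)>0$.} Put $c_i=\theta_i/(1+\eps)$ and $d_j=\eta_j/(1-\eps)$. The events $\{c_iX_i>x,\ |X_l|\leq\eps x\text{ for all }l\neq i\}$ are disjoint, and each implies $X_\theta>x$. If $X_\eta>x$, then either two of the variables exceed $\eps x$, or $d_jX_j>x$ for some $j$. Hence
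$$
\Delta(u)\geq P(|X|\leq\eps x)^{s-1}\sum_i\Fbar(x/c_i)-\sum_j\Fbar(x/d_j)-t^2\,\Fbar(\eps x)^2 .
$$
For $u$ beyond some $u_0=u_0(\eps)\geq1$, this gives
$$
\Delta(u)\geq(1-\eps)\sum_iT(u-\log c_i)-\sum_jT(u-\log d_j)-\eps^2\,T(u+\log\eps).
$$
By the definition of $\alpha_+$, the integral $J_N=\int_{u_0}^\infty w_NT\,du$ is finite and tends to infinity with $N$. Changing variables in each term and using \eqref{eq:shift}, we get
$$
\int_{u_0}^\infty w_N\Delta\,du\geq
\Bigl((1-\eps)\sum_ic_i^ae^{-\eps|\log c_i|}-\sum_jd_j^ae^{\eps|\log d_j|}-\eps^{2-a-\eps}\Bigr)J_N-O(1).
$$
The coefficient of $J_N$ tends to $G(a)>0$ as $\eps\to0$, which settles this case.

\emph{Case 2: $a=0$, $s=t$ and $D(0)=\sum_i\log(\theta_i/\eta_i)>0$.} Here $s\geq2$. Take $\eps$ smaller than half of every weight, so that $c_i=\theta_i-\eps$ and $d_i=\eta_i+\eps$ lie in $(0,1)$. For integers $k$, let $m_k=P(e^k<X\leq e^{k+1})$, and put $Q(u)=\sup_{k\geq u-1}m_k$. For every interval $I\subset(u,\infty)$ of length $|I|$,
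\begin{equation}\label{eq:conc}
P(X>0,\ \log X\in I)\leq(|I|+2)\,Q(u).
\end{equation}

Form $X_\theta$ and $X_\eta$ from the same variables. The events $E_i=\{X_i>0,\ |X_l|\leq\eps X_i\text{ for all }l\neq i\}$ are disjoint, and on $E_i$ we have $X_\theta\geq c_iX_i$ and $X_\eta\leq d_iX_i$. With $q(y)=P(|X|\leq\eps y)^{s-1}$, it follows that
\begin{align*}
P(X_\theta>x,E_i)-P(X_\eta>x,E_i)
&\geq E\bigl[(\I_{\{c_iX>x\}}-\I_{\{d_iX>x\}})\,q(X)\bigr]\\
&=T(u-\log c_i)-T(u-\log d_i)+o(1)\,Q(u)
\end{align*}
as $u\to\infty$, by \eqref{eq:conc} and because $q(y)\to1$.

Now suppose that $X_\eta>x$ and that none of the events $E_i$ occurs. Let $X_i$ be the largest variable, so that $X_i>x$. For each $l\neq i$ we have $0<X_\eta\leq X_i+\eta_lX_l$, hence $|X_l|\leq X_i/\eps$. As $E_i$ fails, some $l\neq i$ satisfies $\eps X_i<|X_l|\leq X_i/\eps$. Conditioning on $X_l$ and using \eqref{eq:conc}, we bound the probability of this situation by $s^2\bigl(2\log(1/\eps)+2\bigr)P(|X|>\eps x)\,Q(u)$. Altogether,
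\begin{equation}\label{eq:case2}
\Delta(u)\geq\sum_i\bigl(T(u-\log c_i)-T(u-\log d_i)\bigr)-r(u)Q(u),
\end{equation}
where $r\geq0$ depends on $\eps$ and $r(u)\to0$ as $u\to\infty$.

In this case put $J_N=E[w_N(\log X);X>0]$. By Fubini's theorem and \eqref{eq:shift},
\begin{align*}
\sum_i\int_\R w_N(u)\bigl(T(u-\log c_i)-T(u-\log d_i)\bigr)du
&=\sum_iE\Bigl[\int_{\log d_i}^{\log c_i}w_N(\log X+v)\,dv;\,X>0\Bigr]\\
&\geq(D(0)-C\eps)J_N,
\end{align*}
where $C$ depends only on the weights. Fix $\eps$ with $C\eps\leq D(0)/2$. Since $w_N(u)\leq e^{\eps u}$, the part of these integrals over $(-\infty,u_0)$ is $O(1)$.

It remains to choose $N$ so that the last term of \eqref{eq:case2} is negligible. Let $\delta=\eps/2$. As $\alpha_+=0$, we have $\sup_{k\geq0}m_ke^{\delta k}=\infty$. For $M>0$, let $N=N(M)$ maximise $m_ke^{\delta\min(k,M)}$ over $k\geq0$. Then $m_k\leq m_Ne^{\delta(N-k)_+}$ for all $k\geq0$, and
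$$
J_N\geq e^{-\eps}m_Ne^{\eps N}\to\infty\quad\text{as }M\to\infty .
$$
For $u\geq1$ we obtain $Q(u)\leq e^\delta m_Ne^{\delta|u-N|}$, so
$$
\int_1^\infty w_NQ\,du\leq\frac{2e^\delta}{\delta}\,m_Ne^{\eps N}\leq C'J_N,
$$
where $C'$ depends only on $\eps$. Choose $u_0\geq1$ such that $C'r(u)\leq D(0)/4$ for $u\geq u_0$. Then \eqref{eq:case2} gives $\int_{u_0}^\infty w_N\Delta\,du\geq\frac14D(0)J_N-O(1)$, which tends to infinity with $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Suppose that $\alpha=\alpha_+<1$. If $D(\alpha)>0$, Lemma~\ref{lem:tail} gives $A(\theta,\eta)=+\infty$. If $D(\alpha)<0$, exchanging $\theta$ and $\eta$ gives $A(\theta,\eta)=-\infty$. The case $\alpha_-<\alpha_+$ follows by replacing $X$ with $-X$, which changes the sign of the area.

Now let $\alpha=1$. For $p\in[\frac12,1)$, put $\phi_p(x)=\operatorname{sgn}(x)|x|^p$ and $\mu_p=E\phi_p(X)$. We have $|\phi_p(x)-\phi_p(y)|\leq2|x-y|^p$. So, if $y_1$ has the largest modulus among $y_1,\ldots,y_s$,
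$$
\Bigl|\phi_p\Bigl(\sum_iy_i\Bigr)-\sum_i\phi_p(y_i)\Bigr|\leq3\sum_{i\geq2}|y_i|^p\leq3\sum_{i<j}\bigl(1+|y_iy_j|^{1/2}\bigr).
$$
The outer inequality is symmetric in the $y_i$, so it always holds. Its left side tends to 0 as $p\uparrow1$. For $y_i=\theta_iX_i$, its right side is integrable, by independence and because $E|X|^{1/2}<\infty$. Dominated convergence gives $E\phi_p(X_\theta)-\mu_p\sum_i\theta_i^p\to0$, and likewise for $\eta$. Therefore
$$
p\int_\R|x|^{p-1}\bigl(F_\eta(x)-F_\theta(x)\bigr)dx=E\phi_p(X_\theta)-E\phi_p(X_\eta)=p\,D(p)\,(1-p)\mu_p+o(1).
$$
The left side tends to $A(\theta,\eta)$. Indeed, dominated convergence applies on $|x|\leq1$, and monotone convergence applies to the positive and negative parts on $|x|>1$. Letting $p\uparrow1$ along a sequence on which $(1-p)\mu_p\to\kappa$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cauchy}]
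Cauchy laws satisfy both relations with equality. Conversely, by Corollary~\ref{cor:direction}, both relations are equalities in distribution. The characteristic function $\varphi$ of $X$ thus satisfies $\varphi(\xi/s)^s=\varphi(\xi/t)^t$. A zero of $\varphi$ at $\xi$ would give zeros at all the points $(t/s)^k\xi$, contradicting continuity at the origin. Hence $\varphi=e^{-g}$, with $g$ continuous and $g(0)=0$. By uniqueness of the continuous logarithm, $sg(\xi/s)=tg(\xi/t)$. So $g(\xi)/\xi$, for $\xi>0$, is invariant under multiplication of $\xi$ by $s/t$, and similarly by $s'/t'$. These two numbers generate a dense subgroup of $(0,\infty)$, so $g(\xi)/\xi$ is constant there. It follows that $\varphi(\xi)=\exp(im\xi-c|\xi|)$ with $m\in\R$, and $c>0$ because $X$ is nondegenerate.
\end{proof}

From now on $X$ is as in Section~\ref{sec:kron}, and $f(u)=\psi(e^u)=e^{\ell(u)}$. Let $R$ be the largest of the numbers $|\log\theta_i|$ and $|\log\eta_j|$. For a finite signed measure $K$ on $[-R,R]$, write
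$$
Kf(u)=\int f(u+v)\,K(dv),\qquad\widehat K(z)=\int e^{zv}\,K(dv).
$$
The measure $K_0=\sum_i\delta_{\log\theta_i}-\sum_j\delta_{\log\eta_j}$ has $\widehat K_0=G$. Moreover, $K_0f(u)$ is the difference of the Laplace exponents of $X_\theta$ and $X_\eta$ at $e^u$, so
\begin{equation}\label{eq:K0}
X_\theta\geq_{st}X_\eta\quad\Longrightarrow\quad K_0f\geq0\text{ on }\R .
\end{equation}
The next argument is a variant of the method of P\'olya peaks \citep{DS}.

\begin{lemma}\label{lem:peak}
If $Kf\geq0$ near $-\infty$, then $\widehat K\geq0$ on $I_0$. If $Kf\geq0$ near $+\infty$, then $\widehat K\geq0$ on $I_\infty$. If $Kf\geq0$ on $\R$, then $\widehat K\geq0$ on $\Sigma$.
\end{lemma}

\begin{proof}
Fix $\beta$ in the relevant set and $\delta\in(0,1)$. For every large $L$ there are $y_0,y_1$ with $y_0+L\leq y_1-L$, such that $Kf\geq0$ on $[y_0,y_1]$ and
$$
\ell(y_0+L)-\ell(y_0)\geq(\beta-\delta)L,\qquad\ell(y_1)-\ell(y_1-L)\leq(\beta+\delta)L .
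$$
Indeed, for $\beta\in I_0$, choose $y_1$ near $-\infty$ using $a_0\leq\beta$, and then $y_0$ further to the left using $b_0\geq\beta$. For $\beta\in I_\infty$, choose $y_0$ first and then $y_1$, both near $+\infty$. For $\beta\in[a_\infty,b_0]$, choose $y_0$ near $-\infty$ and $y_1$ near $+\infty$.

Let $w(u)=\exp(-\beta u-2\delta|u-y_0-L|)$ and $J=\int_{y_0}^{y_1}wf\,du$. The function $\log(wf)$ is 3-Lipschitz, so $wf\leq e^3J$ at $y_0+L$ and at $y_1-L$. Also, $\log(wf)$ gains at least $\delta L$ from $y_0$ to $y_0+L$, and loses at least $\delta L$ from $y_1-L$ to $y_1$. Hence $wf=O(e^{-\delta L})J$ within distance $R$ of $y_0$ and of $y_1$. Since $w(y-v)=w(y)e^{\beta v}(1+O(\delta))$ for $|v|\leq R$, we obtain
$$
0\leq\int_{y_0}^{y_1}w\,Kf\,du=\int\!\!\int_{y_0+v}^{y_1+v}w(y-v)f(y)\,dy\,K(dv)=\bigl(\widehat K(\beta)+O(\delta)+O(e^{-\delta L})\bigr)J,
$$
with constants depending only on $K$ and $R$. Divide by $J$, let $L\to\infty$, and then let $\delta\to0$.
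\end{proof}

We shall also need to divide out zeros of $G$. Suppose that $G$ vanishes to order exactly $k\geq0$ at $\beta$. For $1\leq j\leq k$, define recursively, on $[-R,R]$,
$$
K_j(dv)=e^{-\beta v}\Bigl(\int_{(v,R]}e^{\beta y}K_{j-1}(dy)\Bigr)dv .
$$
For $0\leq j\leq k$, put $h_j(u)=e^{-\beta u}K_jf(u)$. If $\widehat K_{j-1}(\beta)=0$, Fubini's theorem gives $\widehat K_j(z)=\widehat K_{j-1}(z)/(z-\beta)$ and
$$
h_j(u)=\int e^{\beta y}\int_{u-R}^{u+y}e^{-\beta v}f(v)\,dv\,K_{j-1}(dy).
$$
On differentiating, the contribution of the lower limit vanishes, again because $\widehat K_{j-1}(\beta)=0$. By induction,
\begin{equation}\label{eq:factor}
h_j'=h_{j-1}\quad(1\leq j\leq k),\qquad G(z)=(z-\beta)^k\,\widehat K_k(z),\qquad\widehat K_k(\beta)\neq0 .
\end{equation}

\begin{lemma}\label{lem:endpoints}
Suppose that $X_\theta\geq_{st}X_\eta$. If $0\in I_0$, then $G>0$ on some interval $(0,\eps)$. If $1\in I_\infty$, then $G>0$ on some interval $(1-\eps,1)$.
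\end{lemma}

\begin{proof}
Use \eqref{eq:factor} with $\beta=0$. By \eqref{eq:ends}, every $h_j$ tends to 0 at $-\infty$. Since $h_0\geq0$ by \eqref{eq:K0}, successive integration gives $h_k\geq0$. If $0\in I_0$, Lemma~\ref{lem:peak} yields $\widehat K_k(0)\geq0$. Hence $\widehat K_k(0)>0$, which proves the first assertion.

For $\beta=1$, \eqref{eq:ends} shows that every $h_j$ tends to 0 at $+\infty$, so $(-1)^kh_k\geq0$. If $1\in I_\infty$, Lemma~\ref{lem:peak} applied to $(-1)^kK_k$ yields $(-1)^k\widehat K_k(1)>0$, which proves the second assertion.
\end{proof}

The last lemma passes from Laplace exponents back to the stochastic order.

\begin{lemma}\label{lem:laplace}
Let $U,V\geq0$ have Laplace exponents $\psi_U,\psi_V$. Suppose that, for some $r\geq9$ and all $\lambda>0$,
$$
\psi_U(r\lambda)\leq\tfrac r9\,\psi_U(\lambda)\qquad\text{and}\qquad\psi_U(\lambda)\geq2r\,\psi_V(\lambda).
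$$
Then $U\geq_{st}V$.
\end{lemma}

\begin{proof}
The assumptions are invariant under a common rescaling of $U$ and $V$, and CDFs are right-continuous. So it suffices to prove that $P(U\leq1)\leq P(V\leq1)$. Let $m=\psi_U(1)$.

Suppose that $m\geq2$. Since $\psi_U(r^k)/r^k\to0$, there is $\lambda\geq1$ with $\psi_U(\lambda)=2\lambda$. Markov's inequality gives $P(U\leq1)\leq e^{\lambda-\psi_U(\lambda)}=e^{-\lambda}$. By concavity, $\psi_V(4\lambda)\leq4\psi_V(\lambda)\leq4\lambda/r\leq\lambda/2$. Hence
$$
P(V\leq1)\geq Ee^{-4\lambda V}-e^{-4\lambda}\geq e^{-\lambda/2}-e^{-4\lambda}\geq e^{-\lambda}.
$$

Suppose that $m<2$. The inequality $\min(y,1)\leq2(1-e^{-y})$, for $y\geq0$, gives $P(V>1)\leq2\psi_V(1)\leq m/r$ and $E\min(U,1)\leq2m$. Moreover, $9m/r\leq\psi_U(1/r)\leq2$, and $1-e^{-z}\geq z/3$ on $[0,2]$. Therefore
$$
\frac{3m}{r}\leq E\bigl(1-e^{-U/r}\bigr)\leq P(U>1)+\frac1r\,E\min(U,1)\leq P(U>1)+\frac{2m}{r}.
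$$
Thus $P(U>1)\geq m/r\geq P(V>1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kron}]
\emph{(b) implies (c).} We use a standard construction from entanglement catalysis \citep{DFLY}. Fix $n$ for which the dominance in (b) holds, and let $\pi$ be the concatenation of the vectors $\frac1n\,\theta^{\otimes k}\otimes\eta^{\otimes(n-1-k)}$, $0\leq k\leq n-1$. Up to order, $\theta\otimes\pi$ and $\eta\otimes\pi$ consist of $\frac1n\theta^{\otimes n}$ and $\frac1n\eta^{\otimes n}$, respectively, followed by the same remaining entries. Closure under scaling and convolution gives (c).

\emph{(c) implies (d).} Entropies are additive, so we may assume that $X_\theta\geq_{st}X_\eta$. By \eqref{eq:K0} and Lemma~\ref{lem:peak}, $G\geq0$ on $\Sigma$, which proves (d) for $\beta<1$. If $1\in\Sigma$, then either $1\in I_\infty$ and Lemma~\ref{lem:endpoints} applies, or $a_\infty<1$ and $[a_\infty,1]\subseteq\Sigma$. In both cases $G\geq0$ immediately to the left of 1, so $H_1(\theta)\geq H_1(\eta)$ by continuity.

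\emph{(a) implies (b), if $1\notin\Sigma$.} Write $S_\theta h(u)=\sum_ih(u+\log\theta_i)$. We first construct a function $\tilde f$ and constants $C_0,\rho>1$ such that
\begin{equation}\label{eq:tilde}
f/C_0\leq\tilde f\leq C_0f,\qquad S_\theta\tilde f\geq\rho\,S_\eta\tilde f\qquad\text{on }\R .
\end{equation}
Say that a function $g$ has \emph{slopes in} $[a,b]$ on an interval if, for each $\delta>0$, there is $C$ such that
$$
(a-\delta)v-C\leq g(u+v)-g(u)\leq(b+\delta)v+C
$$
whenever $v\geq0$ and $u,u+v$ belong to that interval. The function $\ell$ has slopes in $I_0$ on $(-\infty,0]$ and in $I_\infty$ on $[0,\infty)$. To see this, cut $[u,u+v]$ into pieces of a fixed large length and apply the definition of the indices. The Lipschitz bound handles the remainder and the bounded region near the origin.

Let $g$ be 1-Lipschitz, with slopes on $\R$ in a closed interval $I\subseteq\Sigma$, and put $\tilde g(u)=\frac1L\int_u^{u+L}g$. Then $|\tilde g-g|\leq L$. The derivative $\tilde g'(u)=(g(u+L)-g(u))/L$ is $(2/L)$-Lipschitz, and its distance to $I$ tends to zero uniformly as $L\to\infty$. In particular, $|\tilde g(u+v)-\tilde g(u)-v\tilde g'(u)|\leq v^2/L$, so
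$$
\frac{S_\theta e^{\tilde g}(u)}{S_\eta e^{\tilde g}(u)}\geq e^{-2R^2/L}\,\frac{\sum_i\theta_i^{\tilde g'(u)}}{\sum_j\eta_j^{\tilde g'(u)}} .
$$
By (a), the continuous function $\sum_i\theta_i^\beta/\sum_j\eta_j^\beta$ exceeds 1 on the compact set $I$. Hence, for large $L$, the right side is bounded below by some $\rho>1$.

If $a_\infty\leq b_0$, then $\Sigma$ is an interval and $\ell$ has slopes in $\Sigma$ on $\R$, so $\tilde f=e^{\tilde\ell}$ satisfies \eqref{eq:tilde}. If $b_0<a_\infty$, let
$$
g_0(u)=\ell(-u_-)+b_0u_+,\qquad g_\infty(u)=\ell(u_+)-a_\infty u_- .
$$
These functions are 1-Lipschitz, with slopes on $\R$ in $I_0$ and $I_\infty$, respectively. At every point one of them equals $\ell$. Since $b_0<a_\infty$, the slope bounds for $\ell$ show that the other is at most $\ell$ plus a constant. Thus $\tilde f=e^{\tilde g_0}+e^{\tilde g_\infty}$ satisfies \eqref{eq:tilde}.

The operators $S_\theta$ and $S_\eta$ commute and preserve inequalities. So \eqref{eq:tilde} gives $S_\theta^n\tilde f\geq\rho^nS_\eta^n\tilde f$, and hence $S_\theta^nf\geq C_0^{-2}\rho^nS_\eta^nf$. For $U=X_{\theta^{\otimes n}}$ and $V=X_{\eta^{\otimes n}}$, this reads
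$$
\psi_U\geq C_0^{-2}\rho^n\,\psi_V .
$$
Finally, $\max(b_0,b_\infty)<1$, so the slope bounds provide $r\geq9$ with $\psi(r\lambda)\leq\frac r9\psi(\lambda)$ for all $\lambda>0$. As $\psi_U$ is a sum of rescalings of $\psi$, it satisfies the same inequality for every $n$. Lemma~\ref{lem:laplace} gives $U\geq_{st}V$ as soon as $\rho^n\geq2rC_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
For the first assertion, by Remark~\ref{rem:stable}, we need one $\beta\in(0,1)$ at which the finitely many functions $G$ are all nonnegative. If $0\in I_0$ or $1\in I_\infty$, Lemma~\ref{lem:endpoints} provides it. Otherwise $a_0>0$ and $b_\infty<1$. Then either $a_0\in(0,1)$, or $\Sigma$ contains the nondegenerate interval $[a_\infty,1]$. In both cases $\Sigma$ meets $(0,1)$, and Theorem~\ref{thm:kron} applies.

We turn to the second assertion. Degenerate risks give no strict dominance, so the case $B=\emptyset$ is covered by the first assertion. Suppose that $B=\{\beta\}$ and that a nondegenerate $X\geq0$ satisfies $X_\theta\geq_{st}X_\eta$. Lemma~\ref{lem:endpoints} gives $a_0>0$ and $b_\infty<1$. By Theorem~\ref{thm:kron}, $\Sigma\cap(0,1)\subseteq\{\beta\}$. So $\Sigma$ contains no nondegenerate interval, which means that $a_0=b_0\leq a_\infty=b_\infty$. It follows that $I_0=I_\infty=\{\beta\}$.

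Since $G<0$ on both sides of $\beta$, the order $k$ in \eqref{eq:factor} is even, $k\geq2$, and $\widehat K_k(\beta)<0$. Assume that $h_0\geq0$ is not identically zero. Then $h_2$ is convex and not constant, so it tends to $+\infty$ at one end of the line. As $h_{j+2}''=h_j$, the functions $h_4,\ldots,h_k$ also tend to $+\infty$ at that end. Lemma~\ref{lem:peak} then gives $\widehat K_k(\beta)\geq0$, a contradiction. Therefore $K_0f\equiv0$. So $X_\theta$ and $X_\eta$ have the same Laplace transform, and the dominance is not strict.

Finally, suppose that $B$ has at least two elements. If $G>0$ somewhere in $(0,1)$, use Remark~\ref{rem:stable}. Otherwise, since the zeros of $G$ are isolated, there are $0<\beta_1<\beta<\beta_2<1$ with $G(\beta_1)=G(\beta_2)=0$ and $G(\beta)<0$. The function $x^{-1}(x^{-\beta_1}+x^{-\beta_2}-x^{-\beta})$ is positive on $(0,\infty)$ and integrable against $\min(x,1)$. It is thus the L\'evy density of a nonnegative infinitely divisible variable $X$ with
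$$
\psi(\lambda)=c_1\lambda^{\beta_1}+c_2\lambda^{\beta_2}-c\lambda^\beta,\qquad c_1,c_2,c>0 .
$$
For this variable, $\sum_i\psi(\theta_i\lambda)-\sum_j\psi(\eta_j\lambda)=c\,|G(\beta)|\,\lambda^\beta$. Hence $X_\theta$ is distributed as $X_\eta$ plus an independent, rescaled, positive $\beta$-stable variable, and $X_\theta>_{st}X_\eta$.
\end{proof}

\end{document}
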